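\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\begin{document}

\title{Limits of Exact Outlier Recovery by Low-Rank Representation with a Semidefinite Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low-Rank Representation (LRR) learns an affinity matrix for subspace segmentation. Ni et al.\ required this matrix to be positive semidefinite (LRR-PSD), proved that the requirement changes nothing on clean data, and asked when the robust formulation succeeds. We study the $\ell_{2,1}$ formulation for noiseless inliers and outliers with independent spans. Success means exact recovery of the inlier row space and of the set of outliers.

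For unit-norm samples we find a sharp barrier at $45^\circ$. If every direction in the inlier span is within $45^\circ$ of the outlier span, LRR-PSD fails for every regularization parameter and any number of inliers. If every direction is farther away, sufficiently many isotropic inliers ensure success. Consequently, for $\delta d$ uniformly random outliers in $\R^d$ and sufficiently many isotropic inliers of rank $o(d)$, LRR-PSD has its threshold at $\delta=1/2$, whereas LRR is known to succeed for every $\delta<1$.

For samples of arbitrary norms we prove that deciding exact recovery is polynomial-time equivalent to general semidefinite feasibility. This holds for LRR-PSD and for LRR, even with low-rank data and few outliers.
\end{abstract}

\section{Introduction}

This paper concerns two convex programs that learn an affinity matrix $Z$ from a data matrix $X$, given a parameter $\lambda>0$:
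\begin{align*}
\text{(LRR)}\quad&\min_Z\ \|Z\|_*+\lambda\|X-XZ\|_{2,1},\\
\text{(LRR-PSD)}\quad&\min_{Z\succeq0}\ \|Z\|_*+\lambda\|X-XZ\|_{2,1}.
\end{align*}
We ask the following about each of them.

\begin{problem}[Exact Recovery]\label{prob}
Let $X=[A,C]$, where $A\in\R^{d\times n}$ holds the inliers, $C\in\R^{d\times m}$ holds nonzero outliers, and $\spn A\cap\spn C=\{0\}$. Let $P=A^\dagger A$. Call $Z$ \emph{exact} if it has the same column space as $P\oplus0$ and the nonzero columns of $X-XZ$ are precisely the outlier columns. Determine whether the program has an exact minimizer.
\end{problem}

This notion of success is due to Liu, Xu and Yan~\cite{lxy}. The programs are not told which samples are outliers. If the inliers come from independent subspaces, $P$ has no nonzero entry linking two different subspaces~\cite{ck}. An exact minimizer therefore removes the outliers and returns the affinity of the clean data.

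\subsection{Prior Work on Exact Recovery}

Liu, Lin and Yu~\cite{lly} introduced LRR, and Ni et al.~\cite{ni} added the semidefinite constraint. Under the hard constraint $X=XZ$, both programs have the unique minimizer $X^\dagger X$~\cite{ni,wl}. Yu and Schuurmans~\cite{ys} extended such explicit solutions to unitarily invariant noise norms, a class that excludes $\ell_{2,1}$. Symmetry constraints also appear in later models~\cite{chen}.

For LRR with outliers, sufficient conditions for exact recovery were proved in~\cite{lxy} (see also~\cite{pami}), by dual certificates of the kind used for Outlier Pursuit~\cite{xcs}. They allow any positive angle between the two spans when there are enough well-spread inliers. They do not cover LRR-PSD, because the minimizer they certify is generally not symmetric. Ni et al.\ list the operational conditions of the robust formulation as an open problem. We know of no earlier recovery or impossibility theorem for LRR-PSD with outliers.

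Our second result involves semidefinite feasibility (SDF): do given rational linear inequalities have a positive semidefinite solution? No polynomial-time algorithm for this exact question is known. SDF and its complement reduce to each other~\cite{ramana}. Comparison of numbers given by arithmetic circuits~\cite{tv} and simple stochastic games~\cite{bls} both reduce to SDF. The closest completeness result that we know is by Bhardwaj, Chen and Narayanan~\cite{bcn}, and concerns optimal faces of the Max-Cut relaxation. The particular difficulty with LRR is that one matrix serves as both dictionary and target, and there are no side constraints in which to place an instance.

\subsection{Our Investigation and Contributions}

We first measure what the semidefinite constraint costs. For unit-norm samples, Theorem~\ref{thm:angle} gives a sufficient condition and a necessary condition for LRR-PSD. Up to boundary cases, they coincide when the inliers are isotropic and all inlier directions make the same angle with the outlier span. They yield the $45^\circ$ barrier and an explicit phase boundary for random outliers. In that model the constraint halves the number of outliers that can be removed exactly.

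We then ask whether a simple criterion could settle Problem~\ref{prob} for all data. Theorem~\ref{thm:hard} shows that any such criterion decides SDF, and that the same holds for LRR. Thus the sufficient conditions of~\cite{lxy} cannot be sharpened into a polynomial-time characterization unless SDF is solvable in polynomial time.

\section{Operational Conditions of Robust LRR-PSD}

We fix notation and recall the optimality conditions. We then state the recovery theorem with its consequences, and prove it.

\subsection{Notation and Preliminaries}

\subsubsection{Summary of Notations}
The nuclear norm is $\|\cdot\|_*$, and $\|\cdot\|_{2,1}$ is the sum of the Euclidean norms of the columns. An unmarked norm is the Euclidean norm of a vector or the operator norm of a matrix. We write $\langle U,V\rangle=\trace(U^\top V)$, $\spn$ for the column space, $\dagger$ for the pseudoinverse, and $\oplus$ for a block-diagonal sum. The relation $Z\succeq0$ includes symmetry. The columns of $A$ and $B$ are $a_j$ and $b_j$, and $r=\rank A$.

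By Problem~\ref{prob}, the exact matrices are those of the form
\begin{equation}\label{eq:exact}
Z=\begin{bmatrix}P&R\\0&0\end{bmatrix},\qquad R=PR.
\end{equation}
Indeed, if $\spn Z\subseteq\spn(P\oplus0)$ and the inlier residuals vanish, then $Z_{11}=PZ_{11}=A^\dagger AZ_{11}=P$. Conversely, the outlier residuals of \eqref{eq:exact} are nonzero because the spans are independent. The only symmetric exact matrix is $P\oplus0$.

\subsubsection{Dual Certificates}
It will be useful to give the inliers their own weight $\rho>0$. With $X-XZ=[E_A,E_C]$, the \emph{weighted} programs minimize
\[
\varphi(Z)=\|Z\|_*+\rho\|E_A\|_{2,1}+\lambda\|E_C\|_{2,1}.
\]
The original programs have $\rho=\lambda$.

Call $Y=[B,Y_C]$ \emph{dual feasible} if the columns of $B$ have norm at most $\rho$, those of $Y_C$ have norm at most $\lambda$, and $G=X^\top Y$ satisfies
\[
\|G\|\le1\ \ \text{(LRR)},\qquad G+G^\top\preceq2I\ \ \text{(LRR-PSD)}.
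\]
For such a $Y$ and any feasible $Z$,
\begin{equation}\label{eq:dual}
\varphi(Z)\ge\langle G,Z\rangle+\langle Y,X-XZ\rangle=\langle Y,X\rangle.
\end{equation}
The residual term is finite everywhere, so the subdifferential sum rule applies: $Z$ is a minimizer if and only if some dual feasible $Y$ gives equality in \eqref{eq:dual}. We call this $Y$ a \emph{certificate}. It then gives equality for every minimizer. In particular, if all $\|b_j\|<\rho$, every minimizer has $E_A=0$.

\subsection{Unit-Norm Data -- A Barrier at $45^\circ$}

Let $\Pi$ be the orthogonal projector onto $\spn C$. Let $c_-$ and $c_+$ be the minimum and maximum of $\|\Pi u\|^2$ over unit vectors $u\in\spn A$. These are the squared cosines of the extreme angles between an inlier direction and the outlier span. Put
\[
\nu_-=\min_jP_{jj},\qquad \nu_+=\max_j\|(AA^\top)^\dagger a_j\|.
\]
For unit-norm inliers, $0<\nu_-\le\nu_+$. Such inliers are \emph{isotropic} if $AA^\top$ is $n/r$ times the projector onto $\spn A$. In that case $\nu_-=\nu_+=r/n$.

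\begin{theorem}\label{thm:angle}
In Problem~\ref{prob}, let all columns of $X$ have unit norm.
\begin{enumerate}
\item If $\lambda\|C\|^2<1$ and $\lambda(1-2c_+)>\nu_+$, then $P\oplus0$ is the unique minimizer of LRR-PSD.
\item If LRR-PSD has an exact minimizer, then $\lambda\|C\|^2\le1$ and $\lambda(1-2c_-)\ge\nu_-$.
\end{enumerate}
\end{theorem}

We draw two consequences before giving the proof.

\begin{corollary}[The $45^\circ$ Barrier]
Let the samples have unit norm. If every nonzero vector of $\spn A$ makes an angle of at most $45^\circ$ with $\spn C$, then LRR-PSD has no exact minimizer for any $\lambda$. If all these angles exceed $45^\circ$, the inliers are isotropic, and $n>r\|C\|^2/(1-2c_+)$, then for some $\lambda$ its unique minimizer is exact.
\end{corollary}
\begin{proof}
In the first case $1-2c_-\le0<\nu_-$. In the second, part 1 of the theorem gives a nonempty interval of $\lambda$.
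\end{proof}

For example, take $n$ copies of a unit vector and one unit outlier at $44^\circ$ from it. LRR-PSD fails for every $n$ and every $\lambda$.

\begin{corollary}[Random Outliers]\label{cor:random}
Let $d\to\infty$ and $m/d\to\delta\in(0,1)$. Let the outliers be independent and uniform on the unit sphere, and let the inliers be deterministic unit vectors with $r=o(d)$. Each statement below about LRR-PSD holds with probability tending to one.
\begin{enumerate}
\item If $\delta>1/2$, there is no exact minimizer for any $\lambda$.
\item Suppose that the inliers are isotropic and $r/n\to\nu$. If $2\delta+\nu(1+\sqrt\delta)^2>1$, there is no exact minimizer for any $\lambda$. If $2\delta+\nu(1+\sqrt\delta)^2<1$, the unique minimizer is exact for each fixed $\lambda$ with
\[
\frac{\nu}{1-2\delta}<\lambda<\frac1{(1+\sqrt\delta)^2},
\]
and no minimizer is exact for a fixed $\lambda$ outside the closure of this interval.
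\end{enumerate}
\end{corollary}
\begin{proof}
For large $d$ the spans are almost surely independent. To find the law of $c_\pm$, rotation invariance lets us fix $\spn C$ as the first $m$ coordinates and take $\spn A$ to be the range of a $d\times r$ standard Gaussian matrix. All singular values of this matrix are $(1+o(1))\sqrt d$, and those of its first $m$ rows are $(1+o(1))\sqrt m$~\cite{ds}. Hence $c_\pm\to\delta$ in probability.

The matrix $C$ is a $d\times m$ Gaussian matrix with its columns normalized. Before normalization, the column norms are uniformly $(1+o(1))\sqrt d$ and the operator norm is $(1+o(1))(\sqrt d+\sqrt m)$~\cite{geman}. Hence $\|C\|^2\to(1+\sqrt\delta)^2$ in probability.

Now apply Theorem~\ref{thm:angle}. For the statements about all $\lambda$, note that part 2 implies $2c_-+\nu_-\|C\|^2\le1$.
\end{proof}

\begin{remark}[Comparison with LRR]
Theorem 1 and Lemma 3 of~\cite{lxy} state that, for independent spans and a suitable $\lambda$, every minimizer of LRR is exact if
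\[
\frac mn\le\frac{324\beta^2}{49(11+4\beta)^2\mu r},\qquad
\mu=\frac nr\max_jP_{jj},\qquad
\beta=\frac{\sqrt{1-c_+}}{\|A\|\|A^\dagger\|(1+\|C\|/\|A\|)}.
\]
For unit-norm samples with isotropic inliers and $n\ge rm$, we have $\mu=1$ and $\beta\ge\sqrt{1-c_+}/2$. So $n\ge103\,rm/(1-c_+)$ suffices. Given enough isotropic inliers, LRR therefore succeeds at every positive angle, and for every $\delta<1$ in Corollary~\ref{cor:random}.
\end{remark}

The proof of Theorem~\ref{thm:angle} rests on a description of all certificates. Let $\widehat C$ be $C$ with its columns normalized.

\begin{lemma}\label{lem:cert}
For weighted LRR-PSD, the certificates of $P\oplus0$ are precisely the matrices $[B,\lambda\widehat C]$ such that, with $T=C^\top B+\lambda\widehat C^\top A$,
\begin{gather}
\|b_j\|\le\rho\quad\text{for all }j,\label{eq:c1}\\
A^\top B+B^\top A=2P,\qquad TP=0,\label{eq:c2}\\
TT^\top\preceq4I-2\lambda(C^\top\widehat C+\widehat C^\top C).\label{eq:c3}
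\end{gather}
If a certificate satisfies \eqref{eq:c1} and \eqref{eq:c3} strictly, then $P\oplus0$ is the unique minimizer.
\end{lemma}
\begin{proof}
The residual of $P\oplus0$ is $[0,C]$, so equality in \eqref{eq:dual} forces $Y_C=\lambda\widehat C$. Besides \eqref{eq:c1}, the remaining requirements are $H\succeq0$ and $\langle H,P\oplus0\rangle=0$, where
\[
H=2I-G-G^\top=\begin{bmatrix}2I-A^\top B-B^\top A&-T^\top\\-T&2I-\lambda(C^\top\widehat C+\widehat C^\top C)\end{bmatrix}.
\]
For $H\succeq0$, the second requirement means $H(P\oplus0)=0$. Since $(I-P)(A^\top B+B^\top A)(I-P)=0$ always holds, this is equivalent to \eqref{eq:c2}. The upper left block of $H$ is then $2(I-P)$, and a Schur complement turns $H\succeq0$ into \eqref{eq:c3}.

If \eqref{eq:c3} is strict, the kernel of $H$ is $\spn(P\oplus0)$, and it contains the column space of every minimizer. If \eqref{eq:c1} is strict, every minimizer has $E_A=0$. Every minimizer is then exact and symmetric.
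\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:angle}]
Here $\rho=\lambda$ and $\widehat C=C$. So $T=C^\top(B+\lambda A)$, and the right side of \eqref{eq:c3} is $4(I-\lambda C^\top C)$.

(\textbf{Sufficiency}) Let the columns of $Q$ be an orthonormal basis of $\spn C$. Write $Q=Q_1+Q_2$, where $Q_1$ is the projection onto $\spn A$. Then $\|Q_1\|^2=c_+$ and $Q_2^\top Q_2\succeq(1-c_+)I$. The matrix $\Phi=Q_2(Q_2^\top Q_2)^{-1}Q_1^\top$ satisfies
\[
A^\top\Phi=0,\qquad C^\top\Phi u=C^\top u\quad(u\in\spn A),\qquad\|\Phi\|^2\le\frac{c_+}{1-c_+}.
\]
Put $A'=(AA^\top)^\dagger A$ and $B=A'-\Phi(A'+\lambda A)$. Then $A^\top B=P$ and $T=0$, so \eqref{eq:c2} holds and \eqref{eq:c3} is strict. The two terms of $b_j$ are orthogonal, which gives
\[
\|b_j\|^2\le\nu_+^2+\frac{c_+}{1-c_+}(\lambda+\nu_+)^2<\lambda^2.
\]
The last inequality is a rearrangement of $\nu_+<\lambda(1-2c_+)$. Lemma~\ref{lem:cert} applies.

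(\textbf{Necessity}) Take a certificate of $P\oplus0$. Condition \eqref{eq:c3} gives $\lambda\|C\|^2\le1$. The diagonal of \eqref{eq:c2} gives $\langle a_j,b_j\rangle=p_j$, where $p_j=P_{jj}$. Thus $p_j\le\lambda$, which settles the case $c_-=0$.

Suppose $c_->0$. From $TP=0$ we get $\Pi(B+\lambda A)A^\top=0$. Taking the trace,
\begin{equation}\label{eq:balance}
\sum_j\langle\Pi a_j,\ b_j+\lambda a_j\rangle=0.
\end{equation}
Let $c_j=\|\Pi a_j\|^2\ge c_-$. The vector $\Pi a_j$ is $c_ja_j$ plus a vector orthogonal to $a_j$ of squared norm $c_j(1-c_j)$. Likewise, $b_j$ is $p_ja_j$ plus a vector orthogonal to $a_j$ of squared norm at most $\lambda^2-p_j^2$. So the $j$th term of \eqref{eq:balance} is at least
\[
c_j(\lambda+p_j)-\sqrt{c_j(1-c_j)(\lambda^2-p_j^2)}.
\]
This quantity must be nonpositive for some $j$. For that $j$ we obtain $c_j(\lambda+p_j)\le(1-c_j)(\lambda-p_j)$, and hence
\[
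\nu_-\le p_j\le\lambda(1-2c_j)\le\lambda(1-2c_-).\qedhere
\]
\end{proof}

\section{Complexity of Deciding Exact Recovery}

From now on the samples may have arbitrary norms. Running times refer to the Turing model, with rational numbers written in binary.

\begin{theorem}\label{thm:hard}
Fix either LRR or LRR-PSD, and fix $\epsilon>0$. From an instance of SDF one can compute in polynomial time a rational $X=[A,C]$ as in Problem~\ref{prob}, with $\rank X\le n^\epsilon$ and $m\le n^\epsilon$, such that for $\lambda=1$:
\begin{enumerate}
\item if the instance is infeasible, the program has a unique minimizer, and it is exact;
\item if the instance is feasible, the program has no exact minimizer.
\end{enumerate}
For both programs, Problem~\ref{prob} with rational $X$ and $\lambda$ is equivalent to SDF under polynomial-time many-one reductions.
\end{theorem}

\begin{corollary}
Suppose that, for one of the programs, exact recovery on rational inputs has a necessary and sufficient condition that can be checked in polynomial time. Then SDF, comparison of arithmetic circuits, and simple stochastic games are solvable in polynomial time. This holds whether success means that some minimizer is exact or that all are.
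\end{corollary}
\begin{proof}
The two meanings agree on the instances of Theorem~\ref{thm:hard}. The last two problems reduce to SDF~\cite{tv,bls}.
\end{proof}

We will construct data with a candidate certificate that sits at or near the boundary of many of its constraints. Correcting the candidate amounts to solving a system of the following kind.

\begin{definition}
A \emph{frame system} is a list of vectors $f_j\in\mathbb Q^k$, signs $\sigma_j=\pm1$ and offsets $\beta_j\in\mathbb Q$, in which the first $k_0$ coordinates are marked as \emph{leading}.

A real $k\times k$ matrix $S$ is a \emph{weak solution} if the symmetric part of its leading block is positive semidefinite and, for some $\gamma>0$,
\[
\sigma_jf_j^\top Sf_j\ge\beta_j+\gamma\|Sf_j\|^2\quad\text{for all }j.
\]
A symmetric $S=S_0\oplus S_1$ with leading block $S_0\succ0$ and $\|S\|\le1$ is a \emph{strong solution} if
\[
\sigma_jf_j^\top Sf_j>\beta_j+\|Sf_j\|^2\quad\text{for all }j.
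\]
\end{definition}

We use two standard facts.
\begin{enumerate}
\item[(F1)] From an SDF instance one can compute a polynomially bounded integer $t$ such that, if the instance is feasible, it has a solution of trace at most $2^{2^t}$~\cite{pk}.
\item[(F2)] A rational positive semidefinite matrix can be written in polynomial time as $\sum vv^\top$ with rational vectors $v$. To see this, take an $LDL^\top$ factorization and write each pivot $x/y$ as $xy/y^2$. Expand $xy$ in binary. Each power of two is a square or a sum of two equal squares.
\end{enumerate}

\subsection{From Semidefinite Feasibility to Frame Systems}

We start from a normal form. Reductions of this kind are known~\cite{bcn,meiburg}, and the Appendix proves the version needed here.

\begin{lemma}\label{lem:normal}
From an SDF instance one can compute in polynomial time rational symmetric matrices $M_1,\dots,M_p$ such that the instance is infeasible if and only if some $S_0\succeq0$ satisfies $\langle M_i,S_0\rangle>0$ for all $i$.
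\end{lemma}

The next lemma enforces these strict inequalities through the quadratic terms of a frame system. Its chain of rapidly decreasing scales adapts Khachiyan's repeated-squaring example (see~\cite{pk,ramana}).

\begin{lemma}\label{lem:frame}
From an SDF instance one can compute in polynomial time a frame system that has a strong solution if the instance is infeasible, and no weak solution if it is feasible.
\end{lemma}
\begin{proof}
(\textbf{Construction}) Take the $M_i$ of Lemma~\ref{lem:normal}, and let $k_0$ be their order. If the instance is infeasible, perturbing and scaling $S_0$ gives a matrix $S^*\succeq I$ with all $\langle M_i,S^*\rangle\ge1$. By (F1), applied to the unknown $S^*-I$, we may assume $\|S^*\|\le2^{2^t}$ for a polynomially bounded $t$ computed in advance.

Let $L=2t$. The \emph{base space} consists of the $k_0$ leading coordinates and $L+1$ further coordinates, with unit vectors $z_0,\dots,z_L$. On it consider the following pairs $(M,\Lambda)$:
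\begin{align*}
M&=z_lz_l^\top,&\Lambda&=z_{l-1}z_{l-1}^\top+z_lz_l^\top&&(1\le l\le L),\\
M&=M_i\oplus0,&\Lambda&=(I_{k_0}\oplus0)+z_Lz_L^\top&&(1\le i\le p).
\end{align*}
In every pair, $\Lambda$ is a projector and $M\Lambda=\Lambda M=M$.

Let $q$ be the least power of $4$ that is at least the base dimension. Let $e_1,\dots,e_q$ be the standard basis of $\R^q$, and let $h_1,\dots,h_q$ be an orthonormal Hadamard basis. Its entries $\pm q^{-1/2}$ are rational.

For a given pair, let $u_1,\dots,u_q$ and $w_1,\dots,w_q$ be the columns of $(M+\Lambda)/2$ and $(M-\Lambda)/2$, each list padded with zero vectors. Give the pair $q$ new coordinates of its own. With offset $0$, include the $4q$ vectors
\[
(u_i,\pm e_i)\ \text{ with sign }+1,\qquad(w_i,\pm h_i)\ \text{ with sign }-1.
\]
Their span contains $\spn\Lambda$, because the differences $u_i-w_i$ include the columns of $\Lambda$. Summing over these $4q$ vectors gives
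\begin{equation}\label{eq:signed}
\sum_j\sigma_jf_jf_j^\top=2M\oplus0.
\end{equation}
Choose an integer $\kappa\ge1$ that bounds all $\|u_i\|$ and $\|w_i\|$, and put $s_0=(100q\kappa^4)^{-2}$. Finally, include $z_0$ with sign $+1$ and offset $s_0/2$. Matrices on the base space are extended by zero when needed.

(\textbf{A weak solution implies infeasibility}) Let $S$ be a weak solution. Adding the inequalities of one pair and using \eqref{eq:signed} gives $2\langle M,S\rangle\ge\gamma\sum_j\|Sf_j\|^2$. Therefore
\[
S\Lambda\ne0\quad\Longrightarrow\quad\langle M,S\rangle>0.
\]
The inequality for $z_0$ forces $Sz_0\ne0$. If $Sz_{l-1}\ne0$, the implication gives $z_l^\top Sz_l>0$, so $Sz_l\neq0$. Thus $Sz_L\ne0$, and the implication gives $\langle M_i\oplus0,S\rangle>0$ for all $i$. Apply Lemma~\ref{lem:normal} to the symmetric part of the leading block.

(\textbf{Infeasibility gives a strong solution}) Put $s_l=s_{l-1}^{3/2}$. Since $s_0\le1/4$, we have $s_L^{1/2}\le2^{-(3/2)^{2t}}\le2^{-2^t}$. We take $S$ to be block diagonal, with base block
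\[
s_L^{3/2}S^*\oplus\Diag(s_0,\dots,s_L).
\]
Each pair then has a scale $s\le s_0$ with $\|S\Lambda\|\le s$ and $\langle M,S\rangle\ge s^{3/2}$. It is $s_{l-1}$ for pairs of the first kind and $s_L$ for pairs of the second.

To define the block on the pair's own coordinates, set
\[
\mu=\frac{\langle M,S\rangle}{2q},\qquad\xi_i=\mu-u_i^\top Su_i,\qquad\zeta_i=-\mu-w_i^\top Sw_i.
\]
Since $M=\sum_i(u_iu_i^\top-w_iw_i^\top)$, the lists $(\xi_i)$ and $(\zeta_i)$ have the same mean $\bar\xi$. Use the block
\[
R=\sum_i\xi_ie_ie_i^\top+\sum_i\zeta_ih_ih_i^\top-\bar\xi I.
\]
As $\langle e_i,h_{i'}\rangle^2=1/q$ for all $i,i'$, we get $e_i^\top Re_i=\xi_i$ and $h_i^\top Rh_i=\zeta_i$. So each of the $4q$ vectors has $\sigma_jf_j^\top Sf_j=\mu$.

The vectors $u_i,w_i$ lie in $\spn\Lambda$. Hence $\mu\le\kappa^2s$, $|\xi_i|,|\zeta_i|\le2\kappa^2s$, and $\|R\|\le6\kappa^2s\le1$. It follows that
\[
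\|Sf_j\|^2\le37\kappa^4s^2<50\kappa^4s^2\le\frac{s^{3/2}}{2q}\le\mu.
\]
The inequality for $z_0$ reads $s_0>s_0/2+s_0^2$, which holds. Finally, $\|S\|\le1$ and the leading block is positive definite.
\end{proof}

\subsection{From Frame Systems to Data}

\begin{lemma}\label{lem:data}
Fix one of the weighted programs, with $\lambda=1$. From a frame system and an integer weight $\rho\ge100$, one can compute in polynomial time the rational Gram matrix of data $X=[A,C]$ as in Problem~\ref{prob} with the following properties. The dimensions of $X$ do not depend on $\rho$. If there is an exact minimizer, the system has a weak solution. If the system has a strong solution, there is a unique minimizer, and it is exact.
\end{lemma}
\begin{proof}
(\textbf{Normalization}) Replacing every $(f_j,\beta_j)$ by $(xf_j,x^2\beta_j)$, with $x>0$, changes neither notion of solution. So we may assume $|\beta_j|\le1$ and $\sum f_jf_j^\top\preceq I/4$. By (F2), add vectors with offset $-1$ until $\sum f_jf_j^\top=I/4$ within each sign class. The added vectors have norm at most $1/2$, so their strong inequalities hold whenever $\|S\|\le1$. Now list every triple twice, and call its two copies \emph{twins}.

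Let $F=[f_1,\dots,f_n]$ and $N=F\Diag(\sigma_j)$. Then
\[
FF^\top=NN^\top=I,\qquad FN^\top=0,
\]
and $K=I-F^\top F-N^\top N$ is an orthogonal projector.

Let $D$ be the symmetric $n\times n$ matrix with one $2\times2$ block for each pair of twins. The block containing $j$ has eigenvalue $\alpha_j=(319+120\sigma_j)/112$ on $(1,1)^\top$. It has eigenvalue $\omega_j>0$ on $(1,-1)^\top$, to be chosen below. Rows of $F$ and $N$ are constant on twins, so $D(I-K)=\Diag(\alpha_j)(I-K)$. This product is symmetric, because $(I-K)_{ij}=(1+\sigma_i\sigma_j)f_i^\top f_j$ vanishes when the signs differ. Thus $D$ commutes with $K$.

(\textbf{The data}) Write $(x\,|\,y)$ for the $k\times k$ diagonal matrix with $x$ on the leading coordinates and $y$ on the others. We use these constants.
\[
\begin{array}{c|cccccc}
&\eta&C_1&C_2&\Theta&\theta&Q\\\hline
\text{LRR-PSD}&1&\frac{21}{80}I&\frac{28}{80}I&\frac{69}{80}I&\frac{40}{69}&(\frac14\,|\,\frac94)\\[3pt]
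\text{LRR}&\frac45&(0.864\,|\,0.768)&(0.152\,|\,0.024)&(1.1712\,|\,0.9744)&\frac{0.6}{1.1712}&(0.36\,|\,0.64)
\end{array}
\]
Put $\Gamma=\theta\Theta$. In both cases,
\begin{equation}\label{eq:const}
\begin{gathered}
0<\theta<\tfrac35,\qquad\|C_2\Theta^{-1}\|\le\tfrac12,\qquad\|C_2^2\Theta^{-1}\|<\tfrac15,\\
\Gamma=Q^{1/2}\ge\tfrac12\ \text{ on the leading coordinates},\qquad
\Gamma+\tfrac15\le Q^{1/2}\ \text{ on the others}.
\end{gathered}
\end{equation}
For LRR let $J=I_k$. For LRR-PSD let $J$ be $I_k$ with each leading column listed twice, so that $JJ^\top=(2\,|\,1)$. Define
\[
A=\begin{bmatrix}F\\0\\D^{-1/2}K\end{bmatrix},\quad
\bar C=\begin{bmatrix}C_1\\C_2\\0\end{bmatrix},\quad C=\bar CJ,\quad
B_0=\begin{bmatrix}\eta F\\-C_2^{-1}\Theta(F+\theta N)\\D^{1/2}K\end{bmatrix},\quad
Y_C=\begin{bmatrix}\frac35J\\[2pt]\frac45J\\0\end{bmatrix}.
\]
Then $\spn A=\R^k\times\{0\}\times\spn K$, which meets $\spn C$ only in zero. Also $P=F^\top F+K=I-N^\top N$.

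The $j$th column $b_j^0$ of $B_0$ has squared norm
\[
\tfrac12\omega_j+\Big[\tfrac12\alpha_j+(\eta^2-2\alpha_j)\|f_j\|^2+(1+\theta\sigma_j)^2\|C_2^{-1}\Theta f_j\|^2\Big].
\]
The bracket is rational, is the same for twins, and is less than $5000$. Since $\rho\ge100$, we can choose a rational $\omega_j>0$ so that
\begin{equation}\label{eq:tune}
\|b_j^0\|^2=\rho^2+2(1+\theta\sigma_j)\beta_j.
\end{equation}
As $A^\top A=F^\top F+D^{-1}K$, the Gram matrix of $X$ is rational.

Let $Z_0$ be the exact matrix \eqref{eq:exact} with $R=0$ for LRR-PSD and $R=\frac34F^\top$ for LRR. We claim the following.
\begin{enumerate}
\item[(a)] The certificates of $Z_0$ are the matrices $[B,Y_C]$ such that all $\|b_j\|\le\rho$, the matrix $\Xi=A^\top(B-B_0)$ is skew-symmetric (LRR-PSD) or zero (LRR), and for some $k\times k$ matrix $\Delta$,
\begin{equation}\label{eq:red}
\bar C^\top(B-B_0)=\Delta N,\qquad(\Gamma-\Delta)(\Gamma-\Delta)^\top\preceq Q.
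\end{equation}
\item[(b)] If a certificate satisfies all these inequalities strictly, $Z_0$ is the unique minimizer.
\item[(c)] If some exact matrix is a minimizer, so is $Z_0$.
\end{enumerate}

(\textbf{The claim for LRR-PSD}) Here $C=\frac7{16}Y_C$, $\widehat C=Y_C$, $A^\top B_0=P$ and $\Theta=C_1+\frac35I$. In Lemma~\ref{lem:cert} we therefore have
\[
T=J^\top\big(\bar C^\top(B-B_0)-\Gamma N\big).
\]
Since $J^\top$ is injective, \eqref{eq:c2} says that $\Xi$ is skew-symmetric and that $\bar C^\top(B-B_0)=\Delta N$ for some $\Delta$. Condition \eqref{eq:c3} becomes
\[
J^\top\big[(\Gamma-\Delta)(\Gamma-\Delta)^\top+\tfrac74I\big]J\preceq4I.
\]
The rows of $(JJ^\top)^{-1/2}J$ are orthonormal. So this is equivalent to $(\Gamma-\Delta)(\Gamma-\Delta)^\top\preceq4(JJ^\top)^{-1}-\frac74I=Q$, and likewise for the strict inequalities. This proves (a) and (b). Part (c) holds because $Z_0$ is the only feasible exact matrix.

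(\textbf{The claim for LRR}) With $\Omega=(0.8\,|\,0.6)$, the constants satisfy
\[
C_1-\tfrac34I=\tfrac34C_2,\qquad\tfrac35C_1+\tfrac45C_2=\tfrac45\Omega,\qquad\Theta=\tfrac45C_1+\tfrac35\Omega,\qquad Q=I-\Omega^2.
\]
By the first identity, the outlier residuals $C-\frac34AF^\top$ of $Z_0$ are positive multiples of the columns of $Y_C$. This fixes the outlier block of any certificate.

Put $U=[\frac45F,\frac35I]$ and $U'=[-\frac35F,\frac45I]$. Then $Z_0=\frac54[F,0]^\top U+(K\oplus0)$, and its polar factor is $G_0=[F,0]^\top U+(K\oplus0)$. The rows of $U'$ and $[N,0]$ form an orthonormal basis of the null space of $Z_0$. The subgradients of the nuclear norm at $Z_0$ are the matrices $G_0+W$ with $Z_0^\top W=0$, $WZ_0^\top=0$ and $\|W\|\le1$~\cite{watson}.

Let $W=X^\top[B,Y_C]-G_0$. Its first $n$ rows are $[\Xi,0]$, and $P\Xi=\Xi$. So $Z_0^\top W=0$ if and only if $\Xi=0$. Its last $k$ rows are
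\[
\Omega U'+\big[\bar C^\top(B-B_0)-\Gamma N,\ 0\big].
\]
They lie in the null space of $Z_0$ if and only if $\bar C^\top(B-B_0)=\Delta N$ for some $\Delta$. Then $\|W\|\le1$ reads $\Omega^2+(\Gamma-\Delta)(\Gamma-\Delta)^\top\preceq I$. This proves (a).

In (b) we have $\|W\|<1$. Any minimizer $Z$ satisfies $\langle G_0+W,Z\rangle=\|Z\|_*$, so its column and row spaces lie in those of $Z_0$. It also has $E_A=0$, and hence has the form \eqref{eq:exact}. The equation $ZU'^\top=0$ now gives $R=\frac34F^\top$.

For (c), take $Y_0=[B_0,Y_C]$. Since $\Gamma^2\preceq Q$, the matrix $X^\top Y_0$ is a subgradient of the nuclear norm at $Z_0$. An exact $Z$ has $E_A=0$, so \eqref{eq:dual} holds for $Z$ and $Y_0$ whatever the column norms of $B_0$ are. Equality holds at $Z_0$. Thus $\varphi(Z)\ge\varphi(Z_0)$ for all exact $Z$.

(\textbf{The column norms}) Let $B$ satisfy the linear conditions in (a). Put $g_j=b_j-b_j^0$ and $S=\Theta C_2^{-2}\Delta$. Decompose
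\[
B_0=\widetilde B-\bar C\,\Theta C_2^{-2}(F+\theta N).
\]
The columns $\tilde b_j$ of $\widetilde B$ lie in $\spn A$. Using \eqref{eq:tune} and $\bar C^\top g_j=\sigma_j\Delta f_j$, we find
\begin{equation}\label{eq:ball}
\|b_j\|^2-\rho^2=2(1+\theta\sigma_j)\big(\beta_j-\sigma_jf_j^\top Sf_j\big)+\|g_j\|^2+2\langle\tilde b_j,g_j\rangle.
\end{equation}
The last term vanishes if $\Xi=0$.

For LRR-PSD, $\Xi$ is only skew-symmetric, and here the choice of $\alpha_j$ matters. We have $C_1\Theta C_2^{-2}=\frac{207}{112}I$ and $\alpha_j=1+\frac{207}{112}(1+\theta\sigma_j)$, which gives $\widetilde B=AD$. Hence $\langle\tilde b_j,g_j\rangle=(D\Xi)_{jj}$. The sum of these terms over two twins is the trace of a symmetric $2\times2$ block times a skew-symmetric one, so it is zero. For both programs, then, the last term of \eqref{eq:ball} cancels between twins.

(\textbf{An exact minimizer gives a weak solution}) By (c), $Z_0$ has a certificate. From $\bar C^\top g_j=\sigma_j\Delta f_j$ we get $\|Sf_j\|\le\|\Theta C_2^{-2}\|\,\|\bar C\|\,\|g_j\|$. The left side of \eqref{eq:ball} is nonpositive, so averaging over twins yields the weak inequalities for some $\gamma>0$.

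Let $u$ be supported on the leading coordinates. By \eqref{eq:const} and \eqref{eq:red}, $\|\Gamma u-\Delta^\top u\|\le\|\Gamma u\|$. The matrices $\Gamma$ and $\Theta C_2^{-2}$ act as positive scalars on these coordinates. Hence $u^\top\Delta u\ge0$ and $u^\top Su\ge0$.

(\textbf{A strong solution gives recovery}) Given a strong solution $S$, put $\Delta=C_2^2\Theta^{-1}S$. Form $B$ by adding $C_2^{-1}\Delta N$ to the middle block of $B_0$. Then $\Xi=0$ and $\bar C^\top(B-B_0)=\Delta N$. By \eqref{eq:const},
\[
\|g_j\|^2\le\tfrac14\|Sf_j\|^2\le2(1+\theta\sigma_j)\|Sf_j\|^2,
\]
so \eqref{eq:ball} gives $\|b_j\|<\rho$. The matrix $\Delta$ is symmetric and block diagonal, has norm less than $1/5$, and has a positive definite leading block. By \eqref{eq:const} again, $(\Gamma-\Delta)^2\prec Q$ on both blocks. Part (b) finishes the proof.
\end{proof}

\subsection{Completing the Reduction}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
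Apply Lemmas~\ref{lem:frame} and~\ref{lem:data}. The objective, the exact matrices and the independence of the spans depend on the data only through $X^\top X$. So by (F2) we may take $X$ to be rational. Statements 1 and 2 now hold for the weighted program.

(\textbf{Removing the weight}) Replace each inlier $a_j$ by $\rho^2$ copies of $a_j/\rho$. The new data matrix is $X'=XV^\top$, where
\[
V=\rho^{-1}[I,\dots,I]^\top\oplus I_m
\]
has orthonormal columns. The map $Z\mapsto VZV^\top$ preserves feasibility and turns the weighted objective into the unweighted objective for $X'$. By \eqref{eq:exact}, it is a bijection between the two sets of exact matrices.

Conversely, let $Z'$ be feasible for $X'$. Then $Z=V^\top Z'V$ is feasible and has residual $(X'-X'Z')V$. By the triangle inequality, its weighted residual term is at most the residual term of $Z'$. Deleting nonzero rows or columns strictly decreases the nuclear norm~\cite[Lemma 11]{ni}, so $\|Z\|_*<\|Z'\|_*$ unless $Z'=VZV^\top$. Hence $Z\mapsto VZV^\top$ is also a bijection between the sets of minimizers, and statements 1 and 2 hold for $X'$.

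Replication multiplies the number of inliers by $\rho^2$, while the rank and the number of outliers stay bounded independently of $\rho$. A polynomially large $\rho$ gives the bounds $n^\epsilon$.

(\textbf{Equivalence}) We have reduced the complement of SDF to Problem~\ref{prob}. Ramana's theorem of the alternative~\cite{ramana} gives a polynomial-time many-one reduction of SDF to its complement.

In the other direction, an exact minimizer exists if and only if there are a feasible $Z$ of the form \eqref{eq:exact} and a dual feasible $Y$ with $\varphi(Z)\le\langle Y,X\rangle$. The projector $P$ is rational and computable in polynomial time. The Euclidean, operator and nuclear norms have semidefinite representations of polynomial size. So this condition is an instance of SDF.
\end{proof}

\begin{remark}
The hard instances have samples of unequal norms, and the certificates constructed for them have doubly exponentially small margins. Theorem~\ref{thm:hard} concerns the exact decision. It does not say that the objective is hard to approximate, and it does not assert NP-hardness.
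\end{remark}

\section{Summary and Outlook}

The semidefinite constraint is free on clean data, but it reduces the range of exact outlier recovery. For unit-norm samples it imposes a sharp $45^\circ$ barrier. For uniformly random outliers and sufficiently many isotropic inliers of rank $o(d)$, it lowers the threshold from $d$ outliers to $d/2$. For unrestricted data, deciding exact recovery by either program is as hard as semidefinite feasibility.

Several questions remain. Our negative results concern exact recovery, so they leave open how many samples spectral clustering misclassifies beyond the barrier. The two conditions of Theorem~\ref{thm:angle} separate when the inlier rank is proportional to $d$, and we have not found the phase boundary there. We also do not know whether Theorem~\ref{thm:hard} holds for unit-norm samples.

\appendix[Proof of Lemma~\ref{lem:normal}]

\begin{proof}
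Let the instance be $W\succeq0$, $\langle H_i,W\rangle\le y_i$ for all $i$, and take $t$ from (F1). Consider the system
\[
W\succeq0,\quad\trace W\le1,\quad\langle H_i,W\rangle\le\tau_ty_i,\quad\tfrac12\le\tau_0\le1,\quad\tau_{l-1}^2\le\tau_l\le1\ \ (1\le l\le t).
\]
Any solution has $\tau_t>0$, and then $W/\tau_t$ solves the instance. Conversely, if the instance is feasible, take $\tau_l=2^{-2^l}$ and multiply the solution from (F1) by $\tau_t$.

The system is a single inequality $\mathcal L(x)\succeq0$ for a rational affine block-diagonal pencil $\mathcal L$. All coordinates of any solution lie in $[-1,1]$. Choose a simplex containing this cube, with integer vertices $x_1,\dots,x_p$ of polynomial size, and put $M_i=-\mathcal L(x_i)$. The instance is feasible if and only if some convex combination $\sum_i\pi_iM_i$ is negative semidefinite. By the minimax theorem,
\[
\min_{\pi\ge0,\ \sum_i\pi_i=1}\lambda_{\max}\Big(\sum_i\pi_iM_i\Big)
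=\max_{S_0\succeq0,\ \trace S_0=1}\ \min_i\,\langle M_i,S_0\rangle.
\]
The instance is infeasible exactly when this number is positive.
\end{proof}

\end{document}
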